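# Body-fixed versus spatial group error: a dichotomy for rigid-body tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Vehicle tracking controllers usually act on the body-fixed group error. The spatial group error gives a simple gradient law for bounded, persistently exciting trajectories, but that law depends on a choice of origin. We determine when this dependence can be avoided, for every controllable driftless left-invariant system on $\mathbf{SE}(3)$. Tracking is local and exponential, reference inputs are bounded, and the correction vanishes with the error. An explicit condition on the actuated twists splits the systems into two classes. In the first, one static body-fixed law tracks every persistently exciting trajectory, bounded or not. The second includes the vehicle actuated in surge, heave, pitch and yaw. There, every smooth body-fixed law that reads the reference through a finite window fails on some closed persistently exciting trajectory, and no controller with finite preview tracks all persistently exciting trajectories. Moreover, for fixed preview, sufficiently weak excitation and a fixed, sufficiently large overshoot, the best rate in a workspace of large radius $\ell$ has order $\ell^{-2}$. A weighted spatial gradient law attains this order.

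## 1 Introduction

Marine vehicles, aircraft and spacecraft are often modelled as rigid bodies that command only some components of their velocity. A planner supplies a feasible trajectory, a short piece at a time, and a controller removes the error from that trajectory. The kinematics are the same at every pose. One therefore expects that the controller need not know where in the world the manoeuvre takes place.

This expectation underlies much of the literature. In [1] and [2], skew-symmetric feedback structures are used for the unicycle and for chained systems. In [3], invariant tracking errors are constructed for general systems with symmetry. In [4], an optimal policy for a stationary random reference model is shown to need only the relative pose. In [5], Hampsey, van Goor and Mahony depart from this practice. They observe that the spatial error is synchronous, meaning constant under feed-forward, and derive a gradient law for the unicycle. The design is extended to Lie groups in [6], and a submersible with dynamics is treated in [7]. Convergence of the pose in [5] and [7] uses boundedness of the reference. The choice of origin affects performance, and [5] raises the question of how to make it.

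Other designs use the future of the reference, as in the Gramian law of [8]. Forward Riccati equations avoid this under additional hypotheses [9], while [10] shows that prediction can be necessary for discrete-time linear systems. In [11], continuous laws that stabilise all feasible trajectories are ruled out for many nonholonomic systems. That result does not assume excitation, and it applies to the unicycle, whose exciting trajectories can be tracked.

In this paper we show that the dependence on an origin and the boundedness assumption are unavoidable for some vehicles, and we list all such vehicles on $\mathbf{SE}(3)$. We call them *exceptional*. All results concern local exponential tracking as defined in Section 3.

- For every controllable system that is not exceptional, one static body-fixed law tracks all persistently exciting references (Theorem 5.2).
- For an exceptional system, every smooth body-fixed law with a finite window on the reference fails on a closed persistently exciting reference. No controller with finite preview tracks all persistently exciting references (Theorem 6.2).
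- In a workspace of radius $\ell$, a weighted spatial law achieves a rate of order $\ell^{-2}$ with overshoot independent of $\ell$ (Theorem 5.3). For exceptional systems with fixed preview, fixed overshoot and sufficiently weak excitation, no controller achieves a better order (Theorem 6.2).

The preview question is also settled for free nilpotent groups (Proposition 6.3). The lower bounds come from random references along which one component of the error is, to first order, a martingale for every controller. This adapts the no-arbitrage argument of mathematical finance [12].

## 2 Preliminaries

Let $\mathbf G$ be a connected matrix Lie group. Its Lie algebra is identified with a Euclidean space through $(\cdot)^\wedge$, so that $\operatorname{Ad}$ and $\operatorname{ad}$ are matrices. Covectors are written as columns.

On $\mathbf{SE}(3)$ we write $X=(R,p)$ for poses, $\xi=(\omega,v)$ for twists and $\lambda=(\tau,f)$ for covectors. Then
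$$
\operatorname{Ad}_X=\begin{pmatrix}R&0\\p^\times R&R\end{pmatrix},\qquad
\operatorname{ad}_\xi=\begin{pmatrix}\omega^\times&0\\v^\times&\omega^\times\end{pmatrix},\qquad
\operatorname{ad}_\xi^\top\lambda=(\tau\times\omega+f\times v,\ f\times\omega).
$$
The *pitch* of a twist with $\omega\ne0$ is $\omega\cdot v/|\omega|^2$. Moving the body origin to $x$ replaces $v$ by $v+\omega\times x$ and preserves pitch. A change of body frame alters norms by bounded factors and positions by a bounded amount, so we choose this frame freely.

Constants $c,C>0$ may change from line to line.

## 3 Problem Description

The system and its reference satisfy
$$
\dot X=X(Bu)^\wedge,\qquad \dot X_d=X_d(Bu_d)^\wedge,
$$
where $B$ has independent columns $b_1,\dots,b_m$, and $u_d$ is measurable with $|u_d|\le1$. Put $U_d=Bu_d$, $\tilde u=u-u_d$ and $D=\operatorname{range}B$. A reference is called *smooth* if $u_d$ is smooth.

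We assume throughout that $D$ generates the Lie algebra, which is equivalent to controllability. Two standard consequences are used [13]. Some product map $s\mapsto\prod_j\exp(s_jb_{i_j}^\wedge)$ is a submersion at some point. Also, each compact subset of $\mathbf G$ is covered by such products with $\sum_j|s_j|$ bounded.

A covector is *transported* if
$$
\dot\lambda=\operatorname{ad}_{U_d}^\top\lambda, \tag{1}
$$
or equivalently if $\lambda(t)=\operatorname{Ad}_{X_d(t)}^\top\mu$ with $\mu$ constant. It is *abnormal* if it is also nonzero and remains in $D^\perp$. Let $\mathcal U(T,\varepsilon)$ be the class of references for which every transported covector satisfies
$$
\int_t^{t+T}|B^\top\lambda(s)|^2\,ds\ge\varepsilon|\lambda(t)|^2\qquad\text{for all }t\ge0. \tag{2}
$$
A reference is *persistently exciting* if it belongs to some such class. For bounded references this is the condition of [5]. On $\mathbf{SE}(3)$, let $\mathcal U_\ell(T,\varepsilon)$ be the subclass with $|p_d(t)|\le\ell$ for all $t$.

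Write the body-fixed error near the identity as $X_d^{-1}X=\exp\eta^\wedge$. A *controller with preview $h\ge0$* is any deterministic rule under which $u|_{[0,t]}$ is determined by $X(0)$, $X_d(0)$ and $u_d|_{[0,t+h]}$. This includes feedback with unlimited memory. It *tracks* a reference with overshoot $M$ and rate $\gamma>0$ if, for all sufficiently small $\eta(0)$,
$$
|\eta(t)|\le Me^{-\gamma t}|\eta(0)|\quad(t\ge0),
\qquad\text{and}\qquad \sup_t|\tilde u(t)|\to0\ \text{ as }\eta(0)\to0. \tag{3}
$$

A *body-fixed law* with preview $h$ and memory $H<\infty$ has the form
$$
\dot z=F_1(u_d^t,z,\eta),\qquad \tilde u=F_2(u_d^t,z,\eta),\qquad u_d^t=u_d(t+\cdot)|_{[-H,h]}. \tag{4}
$$
Here $z$ is finite-dimensional, and $F_1,F_2$ vanish at $(z,\eta)=0$. They are $C^2$ in $(z,\eta)$ near zero, with derivatives that are measurable and bounded in $t$ along every smooth periodic input. Periodic inputs are regarded as defined for all real $t$. The form (4) allows integral action and dependence on derivatives of $u_d$, but no dependence on the pose $X_d$.

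For $D\subset\mathfrak{se}(3)$, let $\mathcal T=\{v:(0,v)\in D\}$. The angular parts of $D$ generate $\mathfrak{so}(3)$, so they span either $\mathbb R^3$ or a plane $n^\perp$, with $|n|=1$.

**Definition 3.1.** The system is *exceptional* if the angular parts span a plane $n^\perp$ and one of the following holds:

- $\dim D=3$, and the twists in $D$ with $\omega\ne0$ do not all have the same pitch;
- $\dim D=4$, and $n\in\mathcal T$.

A vehicle with surge, pitch-rate and yaw-rate inputs is not exceptional. It becomes exceptional if yaw is replaced by roll, or if a heave input is added.

**Lemma 3.2.** *Suppose the angular parts span $n^\perp$, and let $e_3$ be a unit vector orthogonal to $n$ and $\mathcal T$. There is a body frame with axes $e_1$, $e_2=n$, $e_3$ in which $D$ is spanned by $0\times\mathcal T$ and*
$$
\xi_1=(e_1,\chi_1e_1+\chi_2e_2),\qquad \xi_3=(e_3,\beta e_1+\kappa e_3).
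$$
*Suppose also that $\mathcal T=\mathbb Rn$. If all pitches are equal, then $\chi_1=\kappa$ and $\beta=0$. Otherwise $e_3$ can be chosen so that $\beta\ne0$.*

*Proof.* Take $(e_1,v')$ and $(e_3,v'')$ in $D$. Moving the origin to $x$ adds $x_2$ to $v'_3$ and $x_1$ to $v''_2$, so both can be made zero. If $\mathcal T=\mathbb Rn$, then $\omega\cdot v=\chi_1\omega_1^2+\beta\omega_1\omega_3+\kappa\omega_3^2$ on $D$. This form is diagonal in every orthonormal basis of $n^\perp$ exactly when it is a multiple of $|\omega|^2$. ∎

## 4 Lie Group Errors and Fair Trajectories

This section applies to any $\mathbf G$. The spatial error is $E=XX_d^{-1}=\exp\zeta^\wedge$, with $\zeta=\operatorname{Ad}_{X_d}\eta$. By [5], the body-fixed error $E_L$ satisfies $\dot E_L=(E_LU_d^\wedge-U_d^\wedge E_L)+E_L(B\tilde u)^\wedge$. Conjugation is linear in exponential coordinates, so
$$
\dot\eta=-\operatorname{ad}_{U_d}\eta+B\tilde u+O(|\eta||\tilde u|). \tag{5}
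$$
Every transported covector therefore satisfies
$$
\tfrac{d}{dt}(\lambda\cdot\eta)=(B^\top\lambda)\cdot\tilde u+O(|\lambda||\eta||\tilde u|). \tag{6}
$$
This expresses synchrony, since $\lambda\cdot\eta=\mu\cdot\zeta$. If $\lambda$ is abnormal, no controller changes $\lambda\cdot\eta$ to first order. Persistent excitation excludes covectors that remain abnormal. It does not exclude random covectors that jump while keeping their mean.

An *arc* is a smooth input on $[0,\Delta]$, bounded by one, that vanishes on $[0,h]$ and near both endpoints.

**Definition 4.1.** A *fair family* consists of finitely many arcs of a common duration $\Delta$, an irreducible stochastic matrix $(\pi_{ab})$ indexed by the arcs, and an abnormal covector along each arc $a$, with initial and final values $\lambda_a^-$ and $\lambda_a^+$. A word of arcs is *allowed* if all its transitions have positive probability. We require:

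- **(F1)** $\lambda_a^+=\sum_b\pi_{ab}\lambda_b^-$ for every $a$;
- **(F2)** for some $N$, no allowed word of $N$ arcs has an abnormal covector.

For each of the finitely many words in (F2), the integral of $|B^\top\lambda|^2$ is a positive definite form in the initial covector. Transport over a bounded time has bounded distortion. Hence all allowed infinite words lie in one class $\mathcal U((N+1)\Delta,\varepsilon)$.

Fix an arc $a_0$, set $X_d(0)=I$, and consider the words allowed after $a_0$. A word *begins* a reference if the reference input starts with that word followed by a rest of length $h$.

**Lemma 4.2.** *Fix a controller with preview $h$, and let $\mathcal W$ be the set of finite words that begin a reference tracked by it. There is $Y:\mathcal W\to\mathbb R$ with the following properties.*

1. *$Y(\emptyset)=1$. If $w$ ends in $a$ (with $a=a_0$ for the empty word) and all allowed words $wb$ lie in $\mathcal W$, then $Y(w)=\sum_b\pi_{ab}Y(wb)$.*
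2. *If $w$ has $k$ arcs and begins a reference tracked with overshoot $M$ and rate $\gamma$, then $|Y(w)|\le C_0Me^{-\gamma k\Delta}$, where $C_0=\max_a|\lambda_a^+|/|\lambda_{a_0}^+|$.*

*Proof.* Take $\eta(0)=r\lambda_{a_0}^+/|\lambda_{a_0}^+|^2$. Because of the rest, $\eta(k\Delta)$ depends only on $r$ and the first $k$ arcs. For a word $w$ of length $k$ ending in $a$, put $Y_r(w)=\lambda_a^+\cdot\eta(k\Delta)/r$. By (3), this is bounded as $r\to0$. A diagonal argument gives a sequence $r\to0$ along which $Y_r(w)\to Y(w)$ for every $w\in\mathcal W$. Property 2 follows from (3).

If the next arc is $b$, then (3) and (6) give
$$
\lambda_b^+\cdot\eta((k+1)\Delta)=\lambda_b^-\cdot\eta(k\Delta)+o(r).
$$
Multiply by $\pi_{ab}/r$, sum over $b$ and apply (F1) to obtain property 1. ∎

**Proposition 4.3.** *If a fair family exists, no controller with preview $h$ tracks all of its allowed infinite words.*

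*Proof.* Otherwise every allowed finite word lies in $\mathcal W$. By property 1, each word can be extended by one arc without decreasing $Y$. This produces an infinite word along which $Y\ge1$, contrary to property 2. ∎

## 5 Constructive Lyapunov Control on $\mathbf{SE}(3)$

For the laws in this section, the nonlinear remainder is $O(|\eta|^2)$ uniformly in time. Suppose the linearisation has overshoot $M$ and rate $\gamma$ from every initial time. Then Gronwall's inequality gives (3) with overshoot $M$ and rate $\gamma/2$. It therefore suffices to study linearisations.

The first lemma holds on any $\mathbf G$. It uses the skew-symmetry idea of [1, 2], and its hypothesis is analogous to the contraction-metric conditions of [14].

**Lemma 5.1.** *Let $Q(\lambda)=\lambda^\top P\lambda$ be positive definite. Suppose its derivative along (1) vanishes at every $\lambda\in D^\perp$, for every $U_d\in D$. Then a law $\tilde u=K(u_d)\eta$, with $K$ affine in $u_d$, tracks every persistently exciting reference, uniformly on each $\mathcal U(T,\varepsilon)$.*

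*Proof.* Let $\Pi$ be the orthogonal projection onto $D$, and put $\Sigma_u=\operatorname{ad}_{Bu}P+P\operatorname{ad}_{Bu}^\top$. The hypothesis says that $(I-\Pi)\Sigma_u(I-\Pi)=0$. Hence $\Sigma_u=Z_u+Z_u^\top$, where $Z_u=\Pi\Sigma_u(I-\Pi/2)$.

Define $K_0$ by $BK_0(u)=Z_uP^{-1}$. Then $A_u=-\operatorname{ad}_{Bu}+BK_0(u)$ satisfies $A_uP+PA_u^\top=0$. Take $K(u)=K_0(u)-B^\top P^{-1}$. In the coordinates $x=P^{-1}\eta$, the linearised closed loop satisfies
$$
\dot x=\operatorname{ad}_{U_d}^\top x-\big(K_0(u_d)^\top+P^{-1}B\big)B^\top x,\qquad
\tfrac{d}{dt}\,x^\top Px=-2|B^\top x|^2.
$$
The result follows from (2) and Lemma A.1. ∎

**Theorem 5.2.** *Suppose the system on $\mathbf{SE}(3)$ is not exceptional. Then a single law $\tilde u=K(u_d)\eta$, with $K$ affine in $u_d$, tracks every persistently exciting reference. For a given system, the overshoot and rate depend only on $(T,\varepsilon)$.*

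*Proof.* Transport preserves $|f|^2$, and $|B^\top\lambda|^2$ has zero derivative on $D^\perp$. If the angular parts span $\mathbb R^3$, then $Q=|f|^2+|B^\top\lambda|^2$ is positive definite and Lemma 5.1 applies. Assume from now on that they span $n^\perp$.

*Dimension five.* Here $f=0$ on $D^\perp$, and Lemma 5.1 applies with $Q=|\lambda|^2$.

*Dimension two.* Put $b_3=[b_1,b_2]$, $b_4=[b_1,b_3]$, $b_5=[b_2,b_3]$ and $y_i=\lambda\cdot b_i$. On $D^\perp$, with $u_d=(u_1,u_2)$,
$$
\dot y_1=-u_2y_3,\qquad \dot y_2=u_1y_3,\qquad \dot y_3=u_1y_4+u_2y_5.
$$
Consequently
$$
Q=N(|f|^2+y_1^2+y_2^2)+y_3^2-2y_2y_4+2y_1y_5 \tag{7}
$$
has zero derivative there. The coefficient of $N$ vanishes only on multiples of $(n,0)$. On this line $Q=y_3^2$ is positive definite, since the angular part of $b_3$ is a nonzero multiple of $n$. Thus $Q$ is positive definite for large $N$.

*Dimension three.* All pitches are equal. Adding an element of $\mathcal T$ to a twist cannot change its pitch, so $\mathcal T=\mathbb Rn$. By Lemma 3.2,
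$$
D=\operatorname{span}\{(e_1,\kappa e_1),\ (e_3,\kappa e_3),\ (0,e_2)\}.
$$
This space is invariant under $\operatorname{ad}_{(e_2,0)}$, so $\dot\tau_2=0$ on $D^\perp$. Take $Q=|f|^2+\tau_2^2+|B^\top\lambda|^2$.

*Dimension four.* Here $\mathcal T=\nu^\perp$, with $|\nu|=1$ and $\nu\cdot n\ne0$. On $D$, the component $\nu\cdot v$ is a linear function of $\omega\in n^\perp$. Moving the origin to $x$ adds $\omega\cdot(x\times\nu)$ to it. Since $\nu\cdot n\ne0$, every linear function on $n^\perp$ has this form. We may therefore assume that $D=n^\perp\times\nu^\perp$.

Let $\Pi_n$ and $\Pi_\nu$ be the orthogonal projections onto these planes. Write $\eta=(\theta,\delta)$ and $U_d=(\omega,v)$, and set $B\tilde u=-(\Pi_n\theta,\Pi_\nu\delta)$. The linearisation is the cascade
$$
\dot\theta=-\omega\times\theta-\Pi_n\theta,\qquad
\dot\delta=-\omega\times\delta-\Pi_\nu\delta-v\times\theta.
$$
By Lemma A.1, it suffices to prove that solutions of $\dot x=x\times\omega$ satisfy $\int_t^{t+T}|\Pi x|^2\ge c|x(t)|^2$ for both projections $\Pi$. For $\Pi_n$ this follows from (2), because $(x,0)$ is transported.

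For $\Pi_\nu$, note that solutions of (1) converge uniformly when the inputs converge weak-$*$. The inputs on $[0,T]$ satisfying $|u_d|\le1$ and (2) at $t=0$ thus form a weak-$*$ compact set. If the estimate failed, one of them would have a unit solution with $\Pi_\nu x\equiv0$. Then $x\equiv\pm\nu$, so $\omega$ is parallel to $\nu$ almost everywhere. Since $\omega\perp n$, this forces $\omega=0$. But then $(n,0)$ is abnormal, contrary to (2). ∎

We next consider the spatial gradient law of [5, 6], with a length scale $\rho$. For $E=(R_E,p_E)$, the function $\frac14\|R_E-I\|_F^2+\frac1{2\rho^2}|p_E|^2$ gives
$$
\tilde u=-B^\top\operatorname{Ad}_{X_d}^\top
\begin{pmatrix}\frac12(R_E-R_E^\top)^\vee\\ \rho^{-2}R_E^\top p_E\end{pmatrix}, \tag{8}
$$
where $(\omega^\times)^\vee=\omega$. The first assertion below is essentially that of [6]. The dependence on $\ell$ is what we need.

**Theorem 5.3.** *For every $\rho>0$, the law (8) tracks every bounded persistently exciting reference. Given $(T,\varepsilon)$, there are $\rho_0,M_0,c>0$ such that, for every $\ell\ge1$, the choice $\rho=\rho_0\ell$ tracks all of $\mathcal U_\ell(T,\varepsilon)$ with overshoot $M_0$ and rate $c\ell^{-2}$.*

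*Proof.* Put $S=\operatorname{diag}(I,\rho^{-1}I)$, $A=S\operatorname{Ad}_{X_d}B$ and $x=\rho S\zeta$. The linearisation is $\dot x=-AA^\top x$. For a constant vector $y=(y_1,y_2)$, we have $A^\top y=B^\top\lambda$, where
$$
\lambda=\operatorname{Ad}_{X_d}^\top Sy=\big(R_d^\top(y_1-\rho^{-1}p_d\times y_2),\ \rho^{-1}R_d^\top y_2\big)
$$
is transported. If $p_d$ is bounded, then $A$ is bounded and $|\lambda|\ge c|y|$. Lemma A.1 proves the first assertion.

Now let $\rho=\rho_0\ell$ with $\rho_0\ge1$. Then $\|A\|\le C$, $|y|^2\le5\rho^2|\lambda|^2$ and $|\eta|\le C|x|$, with $C$ independent of $\ell$. Lemma A.1 gives
$$
|\eta(t)|\le Ce^{-c(t-s)/\rho^2}|x(s)|\qquad(t\ge s). \tag{9}
$$
Initially $|x|$ can be of order $\ell|\eta|$. We show that this factor disappears during a short transient.

Write $\eta=(\theta,\delta)$, and let $B_\omega$ be the angular block of $B$. The translational part of $\zeta$ has norm at most $|\delta|+\ell|\theta|$. The linearisation of (8) therefore has the form
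$$
\tilde u=-B_\omega^\top\theta+e,\qquad |e|\le C\rho_0^{-2}\big(|\theta|+|\delta|/\ell\big),
$$
and
$$
\dot\theta=-\omega\times\theta-B_\omega B_\omega^\top\theta+B_\omega e.
$$
Apply (2) to covectors with $f=0$. Lemma A.1 shows that the last equation with $e=0$ decays at a rate $2a>0$, with constants independent of $\ell$ and $\rho_0$. Fix $\rho_0$ large. Variation of constants and Gronwall's inequality give
$$
|\theta(t)|\le Ce^{-at}|\theta(0)|+\ell^{-1}m(t),\qquad m(t)=\sup_{s\le t}|\delta(s)|.
$$
By (5), $\frac d{dt}|\delta|\le C(|\theta|+|\delta|/\ell)$. Hence $m(t)\le C|\eta(0)|+C\ell^{-1}\int_0^tm$, and so $m(t)\le Ce^{Ct/\ell}|\eta(0)|$.

Set $t_1=a^{-1}\log\ell\le\ell/a$. On $[0,t_1]$ we have $|\eta|\le C|\eta(0)|$, and $|\theta(t_1)|\le C|\eta(0)|/\ell$. Thus $|x(t_1)|\le C|\eta(0)|$. Apply (9) with $s=t_1$, noting that $t_1/\rho^2$ is bounded. ∎

## 6 Limits of Tracking

### 6.1 Excitation of exceptional systems

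Consider first a vehicle with surge, roll and pitch inputs. Its reference moves one unit forwards or backwards according to a fair coin, pitches up and down, and repeats. The pitching makes the reference persistently exciting. During a straight move, however, the yaw error cannot be changed to first order. It must be set before the direction is revealed, so its effect on the lateral error has mean zero. The next lemma extends this construction.

**Lemma 6.1.** *For every exceptional system and every $h\ge0$, there is a fair family with $N=2$ and the following further properties. The net displacement along each arc $a$ is a translation $d_a$, and $\sum_ad_a=0$. The matrix $\pi$ is doubly stochastic, and some allowed cycle contains each arc exactly once.*

*Proof.* Use the frame of Lemma 3.2, choosing $\beta\ne0$ if $\mathcal T=\mathbb Re_2$. For every $\sigma\in\mathbb R$, the covector
$$
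\Lambda(\sigma)=(-\sigma e_2-\kappa e_3,\ e_3)
$$
lies in $D^\perp$. Let $(\sigma(t),\varphi(t))$ be a curve such that
$$
(\dot\sigma+\beta\dot\varphi)e_1+\sigma\dot\varphi\,e_2\in\mathcal T. \tag{10}
$$
Then
$$
U_d=\big(\dot\varphi e_3,\ -\dot\sigma e_1-\sigma\dot\varphi e_2+\kappa\dot\varphi e_3\big)
$$
belongs to $D$, and $\operatorname{ad}_{U_d}^\top\Lambda(\sigma)=(-\dot\sigma e_2,0)$. Thus $\Lambda(\sigma(t))$ is abnormal.

Starting from $X_d=I$, the attitude is a rotation about $e_3$, and $p_d+\sigma R_de_1-\kappa\varphi e_3$ is constant. If $\varphi$ changes by $2\pi j$ with $j\in\mathbb Z$, while $\sigma$ goes from $\sigma^-$ to $\sigma^+$, the net displacement is the translation
$$
d=(\sigma^--\sigma^+)e_1+2\pi j\kappa e_3. \tag{11}
$$

If $\dot\varphi\ne0$ at some time, this abnormal covector is unique up to scale. Indeed, any abnormal $(\tau,f)$ annihilates $D+[U_d,D]$. Choose a nonzero $v\in\mathcal T$. Then $f$ is orthogonal to $v$ and to $e_3\times v$, so it is parallel to $e_3$. After subtracting a multiple of $\Lambda(\sigma)$, we have $f=0$. Now $\tau$ is orthogonal to $e_1$, to $e_3$, and to the angular part $\dot\varphi e_2$ of $[U_d,\xi_1]$. Hence $\tau=0$.

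There are three cases.

*Case 1: $e_1\in\mathcal T$.* This includes $\dim D=4$. The arcs $a_\pm$ take $\sigma$ from $\pm1$ to $0$ with $\varphi$ fixed. They then increase $\varphi$ and return it to its initial value, with $\sigma=0$. All transition probabilities are $1/2$.

*Case 2: $\mathcal T=\mathbb Re_2$.* Condition (10) is $\dot\sigma=-\beta\dot\varphi$. The arcs $a_\pm$ change $\varphi$ by $\pm2\pi$ and take $\sigma$ from $\pm2\pi\beta$ to $0$. Again all transition probabilities are $1/2$.

*Case 3: $\mathcal T=\mathbb R(\alpha e_1+e_2)$ with $\alpha\ne0$.* With $s=\sigma-\beta/\alpha$, condition (10) is $\dot s=\alpha s\dot\varphi$. Choose an integer $j$ such that $\Theta=e^{-2\pi j\alpha}>2$. The arcs $a_\pm$ change $\varphi$ by $2\pi j$ and take $s$ from $\pm\Theta$ to $\pm1$. A third arc $a_*$ changes $\varphi$ by $-4\pi j$ with $s=0$. In the order $a_+,a_-,a_*$, take
$$
(\pi_{ab})=\begin{pmatrix}
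\frac14+\frac1{2\Theta}&\frac14-\frac1{2\Theta}&\frac12\\[2pt]
\frac14-\frac1{2\Theta}&\frac14+\frac1{2\Theta}&\frac12\\[2pt]
\frac12&\frac12&0
\end{pmatrix}.
$$

In each case, reparametrise the curves to obtain arcs of a common duration. The final value of $\sigma$ on an arc is the mean of its initial value on the next arc. Since $\Lambda$ is affine, (F1) holds. Every allowed transition changes $\sigma$, and distinct values of $\sigma$ give nonproportional covectors. Uniqueness therefore gives (F2) with $N=2$. The remaining assertions follow from (11), using the cycle $a_+a_-$ or $a_+a_-a_*$. ∎

Repeating this cycle gives a periodic $X_d$, which we call the *basic reference*.

### 6.2 Results

**Theorem 6.2.** *Let the system be exceptional and let $h\ge0$. There are $T,\varepsilon,\ell_0,C>0$, depending only on the system and $h$, with the following properties.*

1. *For every body-fixed law (4) with preview $h$, whatever its memory and the dimension of $z$, there is a smooth periodic $X_d\in\mathcal U(T,\varepsilon)$ along which $(z,\eta)=0$ is not locally exponentially stable. More precisely, a law that is exponentially stable along the basic reference is unstable in the sense of Lyapunov along another such reference.*
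2. *Every controller with preview $h$ fails to track some smooth reference in $\mathcal U(T,\varepsilon)$.*
3. *If $\ell\ge\ell_0$ and a controller with preview $h$ tracks every smooth reference in $\mathcal U_\ell(T,\varepsilon)$ with overshoot $M$ and rate $\gamma$, then*
$$
\gamma\le C\,\frac{(1+\log M)^2}{\ell^2}.
$$
*The controller may be designed for this particular $\ell$.*

*Proof.* Take the family of Lemma 6.1. Since $\mathbf{SO}(3)$ is compact, every rotation about the body origin is the net displacement of a *turn*: a smooth input, bounded by one, that starts with a rest of length $h$, vanishes near its endpoints, and lasts at most a fixed time $\Delta'$.

Consider inputs made of allowed words of at least two arcs, possibly separated by single turns. Every interval of length $T=4\Delta+\Delta'$ contains an allowed pair of arcs. All these inputs therefore lie in one class $\mathcal U(T,\varepsilon)$. Claim 2 now follows from Proposition 4.3.

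*Claim 1.* Let $q$ be the dimension of $(z,\eta)$. By linearisation, it suffices to derive a contradiction from two assumptions:

- the monodromy matrix of the basic reference has spectral radius less than one;
- the monodromy matrix of every smooth periodic $X_d\in\mathcal U(T,\varepsilon)$ has spectral radius at most one.

We first extend the second assumption to every allowed cycle $w$, whether or not its trajectory closes. Replace $w$ by a power that has at least two arcs and lasts longer than $H$. Let $\Phi$ be its monodromy matrix and $d$ its net translation. Choose a turn $J$ whose displacement is a rotation of order $q+1$ about an axis orthogonal to $d$. Let $\Psi$ be the transition matrix over $Jw$ when this block is preceded by $w$ and followed by a rest of length $h$.

For $1\le i\le q$ and $k\ge0$, repeat the input $(Jw)^iw^k$ periodically. Its transition matrix over one period is $\Phi^k\Psi^i$. Its displacement over one period is a planar motion with a nontrivial rotational part of finite order. Such a motion itself has finite order, so $X_d$ is periodic. It follows that
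$$
|\operatorname{tr}(\Phi^k\Psi^i)|\le q\qquad(1\le i\le q,\ k\ge0).
$$
Since $\Psi$ is invertible, the Cayley–Hamilton theorem expresses $I$ as a linear combination of $\Psi,\dots,\Psi^q$. Thus $\operatorname{tr}\Phi^k$ is bounded in $k$. The series $\sum_k(\operatorname{tr}\Phi^k)x^k$ then converges for $|x|<1$. Its sum has a pole at the reciprocal of every eigenvalue, so $\Phi$ has spectral radius at most one.

Now fix $L\ge1$ with $L\Delta\ge H$. Form the graph whose vertices are allowed words of length $L$ and whose edges append one arc and discard the oldest. This graph is strongly connected. The linearised transition matrix over the appended arc depends only on the edge. By Lemma A.2, when the arcs $a_1,a_2,\dots$ are drawn according to $\pi$, the linearised closed loop satisfies $\mathbb E|\eta(k\Delta)|\to0$.

However, (6) has no remainder for the linearised system. By (F1), $\lambda_{a_k}^+\cdot\eta(k\Delta)$ is a martingale. Choosing its initial value to be nonzero gives the contradiction.

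*Claim 3.* Draw the arcs according to $\pi$, and let $p_k=\sum_{j\le k}d_{a_j}$ be the position after $k$ arcs. The stationary distribution is uniform and $\sum_ad_a=0$. Hence the Poisson equation
$$
g_a=\sum_b\pi_{ab}(d_b+g_b)
$$
has a solution, and $p_k+g_{a_k}$ is a martingale with bounded increments.

Let $k_*$ be the first index with $|p_k|>\ell/2$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives
$$
\mathbb P(k_*\le k)\le6e^{-c\ell^2/k}\qquad(\ell\ge\ell_0,\ k\ge1).
$$
Increase $\ell_0$ so that $k_*>1$ always. Increase it further so that every word stopped no later than $k_*$, when continued forever along the basic cycle, remains in the ball of radius $\ell$. Lemma 4.2 then applies to all these words. Optional stopping at $\min(k,k_*)$ yields
$$
1\le C_0M\big(e^{-\gamma k\Delta}+\mathbb P(k_*\le k)\big). \tag{12}
$$

Put $b=\log(12C_0M)$. If $c\ell^2\ge b$, take $k=\lfloor c\ell^2/b\rfloor$. The probability term then contributes at most $1/2$ to (12), so
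$$
\gamma\le\frac b{k\Delta}\le\frac{2b^2}{c\Delta\ell^2}.
$$
If $c\ell^2<b$, take $k=1$. The probability is zero, and $\gamma\le b/\Delta\le b^2/(c\Delta\ell^2)$. ∎

### 6.3 Nilpotent groups

The obstruction also occurs in the standard local models of nonholonomic systems.

**Proposition 6.3.** *Let $\mathbf G$ be the free nilpotent group of step $r$ on generators $b_1,\dots,b_m$, with $m\ge2$. If $r\le2$ or $(m,r)=(2,3)$, one static body-fixed law tracks all persistently exciting references. In every other case, for each $h$ there is a class $\mathcal U(T,\varepsilon)$ containing, for every controller with preview $h$, a reference that it fails to track.*

*Proof.* For $r\le2$, apply Lemma 5.1 with $Q=|\lambda|^2$, taking the layers of the grading to be orthogonal. For $(m,r)=(2,3)$, use (7) with $|f|^2$ replaced by the conserved quantity $y_4^2+y_5^2$.

In the other cases, choose a nonzero covector $\lambda_0$ supported in multidegree $(1,1,1,0,\dots,0)$ if $m\ge3$, or in multidegree $(2,2)$ if $m=2$. It annihilates $D+[D,D]$ and the image of every $\operatorname{ad}_{b_i}^2$. In the second case, this uses that the components of multidegrees $(0,2)$ and $(2,0)$ are zero. Consequently $\lambda_0+s\operatorname{ad}_{b_i}^\top\lambda_0$ is abnormal along $U_d=\dot s\,b_i$.

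Choose a product map $s\mapsto\prod_{j=1}^N\exp(s_jb_{i_j}^\wedge)$ that is a submersion somewhere. By analyticity, there is $s$ such that it is a submersion at all the points $(\pm s_1,\dots,\pm s_N)$. Run through $j=1,\dots,N$ cyclically. At stage $j$, choose with equal probability one of two arcs in the direction $b_{i_j}$, taking the parameter of the covector from $\pm s_j$ to zero.

Every arc ends with covector $\lambda_0$, and (F1) holds. Along each full round, the vectors $\operatorname{Ad}_{X_d(t)}b_{i_j}$ span the Lie algebra, by the submersion property. This gives (F2) for words of length $2N$. Proposition 4.3 completes the proof. ∎

### 6.4 Discussion

Theorem 5.3 and claim 3 of Theorem 6.2 give a worst-case answer to the question of choosing an origin. For an exceptional system, place it at the centre of the workspace and take $\rho=\rho_0\ell$. For every fixed overshoot $M\ge M_0$, the resulting rate has the best possible order in $\ell$. This remains true for larger $T$ and smaller $\varepsilon$, since the class only grows. We do not determine the best origin for an individual trajectory.

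The class in Theorem 6.2 must depend on $h$, because a preview covering the excitation window permits a Gramian design as in [8]. The adverse references stop and restart, and nothing is claimed for classes that forbid this. A law with unlimited memory can reconstruct an origin by integrating $u_d$. It then falls outside claim 1, but remains subject to claims 2 and 3. Convergence notions weaker than (3) are not excluded.

The unicycle satisfies Lemma 5.1 with $Q=|f|^2+|B^\top\lambda|^2$. The separation between the two errors is therefore not visible in the planar example of [5].

## 7 Conclusion

For local exponential tracking of persistently exciting references, controllable driftless left-invariant systems on $\mathbf{SE}(3)$ fall into two explicit classes. In one, a static body-fixed law suffices everywhere. In the other, the static spatial law tracks all bounded references, while every smooth body-fixed law with a finite window fails on a closed one. For these vehicles, the boundedness assumption and the loss of rate in a large workspace are limits of tracking with fixed preview, and cannot be removed by a better design.

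## APPENDIX

The first lemma is a standard output-injection estimate; compare [15].

**Lemma A.1.** *Let $F,L,G$ be measurable matrix functions with norms at most $b$. Suppose every solution of $\dot{\bar x}=F\bar x$ satisfies $\int_t^{t+T}|G\bar x|^2\ge\mu|\bar x(t)|^2$ for all $t$, with $\mu>0$. Suppose also that solutions of $\dot x=Fx+LGx$ satisfy $\frac d{dt}x^\top Px=-2|Gx|^2$ for a constant $P>0$. Then*
$$
|x(t)|\le Ce^{-c\mu(t-s)}|x(s)|\qquad(t\ge s),
$$
*where $c$ and $C$ depend only on $b$, $T$ and $P$.*

*Proof.* Take $\bar x(t)=x(t)$, and use the $L^2$ norm on $[t,t+T]$. On this interval, variation of constants gives $|x-\bar x|\le be^{bT}\sqrt T\,\|Gx\|_2$. Therefore
$$
\sqrt\mu\,|x(t)|\le\|G\bar x\|_2\le(1+b^2Te^{bT})\|Gx\|_2.
$$
The nonincreasing quantity $x^\top Px$ thus loses a fraction at least $c\mu$ over each such interval. Since $\mu\le b^2Te^{2bT}$, iteration gives the claim. ∎

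The second lemma uses the triangularisation argument familiar from the theory of the joint spectral radius [16].

**Lemma A.2.** *Let each edge of a finite strongly connected directed graph carry an invertible $q\times q$ matrix and a positive transition probability. Suppose the product around every cycle has spectral radius at most one, and the product around some cycle has spectral radius less than one. Then the expected norm of the product along $k$ steps of the Markov chain tends to zero.*

*Proof.* Choose a vertex $o$ on the stable cycle. Let $\mathcal S$ be the semigroup of products around cycles based at $o$, including the identity. Choose a maximal flag of $\mathcal S$-invariant subspaces of $\mathbb C^q$.

On each successive quotient, $\mathcal S$ acts irreducibly. By Burnside's theorem it spans the full matrix algebra of that quotient, so it contains a basis $S_j$ of this algebra. For $S\in\mathcal S$, the traces of $SS_j$ on the quotient are bounded by $q$. They are linear coordinates for the action of $S$. Hence the diagonal blocks of $\mathcal S$ are bounded.

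For each vertex, fix a path from $o$ to it and a path back. Use the first path to change coordinates at that vertex. The product along any path then has the form $S_1^{-1}S_2$, with $S_1,S_2\in\mathcal S$ and $S_1$ in a finite set. All path products are therefore block triangular, with uniformly bounded diagonal blocks.

At each vertex, define a norm on each block by taking the supremum of the Euclidean norms of the images along all paths from that vertex, including the empty path. Use the maximum of these block norms on $\mathbb C^q$. The block-diagonal part of every edge matrix is then nonexpansive. For some power of the stable cycle, the block-diagonal part has norm at most $1/2$.

There are $L$ and $p>0$ such that, from every vertex, the next $L$ steps contain this power with probability at least $p$. The block-diagonal part of the $L$-step product thus has expected norm at most $1-p/2$. Rescaling the blocks by successive powers of a small number makes the off-diagonal parts of these finitely many products arbitrarily small. The full product then has expected norm at most $1-p/4$, from every vertex. The Markov property gives geometric decay. ∎

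## References

[1] Y. Kanayama, Y. Kimura, F. Miyazaki and T. Noguchi. A stable tracking control method for an autonomous mobile robot. *IEEE International Conference on Robotics and Automation*, 1990.

[2] C. Samson. Control of chained systems: application to path following and time-varying point-stabilization of mobile robots. *IEEE Transactions on Automatic Control* 40, 1995.

[3] P. Martin, P. Rouchon and J. Rudolph. Invariant tracking. *ESAIM: Control, Optimisation and Calculus of Variations* 10, 2004.

[4] J. Welde, N. Rao, P. Kunapuli, D. Jayaraman and V. Kumar. Leveraging symmetry to accelerate learning of trajectory tracking controllers for free-flying robotic systems. arXiv:2409.11238, 2024.

[5] M. Hampsey, P. van Goor and R. Mahony. Exploiting spatial group error and synchrony for a unicycle tracking controller. arXiv:2311.03007, 2023.

[6] M. Hampsey, P. van Goor and R. Mahony. Spatial group error and synchrony for tracking control of left-invariant kinematic systems on Lie groups. *IEEE Conference on Decision and Control*, 2024.

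[7] M. Hampsey, P. van Goor, R. Banavar and R. Mahony. Tracking control for a dynamic model of an underwater submersible. arXiv:2606.05709, 2026.

[8] G. Walsh, D. Tilbury, S. Sastry, R. Murray and J.-P. Laumond. Stabilization of trajectories for systems with nonholonomic constraints. *IEEE Transactions on Automatic Control* 39, 1994.

[9] A. Weiss, I. Kolmanovsky and D. S. Bernstein. Forward-integration Riccati-based output-feedback control of linear time-varying systems. *American Control Conference*, 2012.

[10] G. Qu, Y. Shi, S. Lale, A. Anandkumar and A. Wierman. Stable online control of linear time-varying systems. *Learning for Dynamics and Control*, 2021.

[11] D. A. Lizárraga. Obstructions to the existence of universal stabilizers for smooth control systems. *Mathematics of Control, Signals, and Systems* 16, 2004.

[12] J. M. Harrison and S. R. Pliska. Martingales and stochastic integrals in the theory of continuous trading. *Stochastic Processes and their Applications* 11, 1981.

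[13] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[14] I. R. Manchester and J.-J. E. Slotine. Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. *IEEE Transactions on Automatic Control* 62, 2017.

[15] B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Transactions on Automatic Control* 22, 1977.

[16] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications* 166, 1992.
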